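# Spurious information in shrinkage estimators of discrete probabilities and an alphabet-free bound for it

Claude

*Autonomous unpublished manuscript*

**Abstract** Plug-in mutual information favours variables with many values. We ask how much of this effect remains when the cell frequencies are first shrunk towards independence. For a binary target independent of the predictor, with class probabilities bounded away from zero, we find the order of the bias for every sample size $n$, up to an additive term of order $1/n$. It is $k/n$ for the rule based on mean squared error and $k/(rn)$ for the squared error-based rule of Łazęcka and Mielniczuk, where $k$ and $r$ are the observed and the effective number of levels. Neither bias has to be small. We then propose a closed-form cross-validation rule based on Pearson-weighted squared error. The conditional mutual information of the resulting table has mean at most $24/n$ under every conditionally independent discrete distribution. If the class probabilities given the conditioning variable are bounded away from zero, the estimator also has alphabet-free exponential tails above a constant multiple of the true information. Under this assumption and without conditioning, we prove two-sided bounds for it. They yield a sample size for variable screening which does not depend on the alphabets of the irrelevant variables.

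**Keywords** Shrinkage estimator · Conditional mutual information · Cross-validation · Sparse contingency table · Selection bias · Variable selection

## 1 Introduction

This paper studies how much information a shrinkage estimator reports when there is none. The question matters for variable selection, where estimates of mutual information (MI) or conditional mutual information (CMI) are compared across candidates with different numbers of values. For an irrelevant candidate and a well-filled table with $\nu$ degrees of freedom, the maximum likelihood (ML) plug-in estimate is about $\nu/(2n)$. A useless variable with many levels can therefore outrank a useful one with few.

Data-driven shrinkage of cell frequencies goes back to Fienberg and Holland (1973) and Stone (1974). Hausser and Strimmer (2009) applied it to information measures. Sechidis et al. (2019) shrank towards the independence model with a weight derived from the mean squared error (MSE). Łazęcka and Mielniczuk (2022) derived the weight from the squared error (SE) by cross-validation, and found in experiments that this often selects variables better. As they point out, the weight is tuned for the probabilities and not for the information. Their limit theorems concern a fixed table, and so do not show whether the preference for many-valued variables survives.

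That preference is usually treated by correcting the MI itself. Subtracting the permutation mean (Vinh et al. 2010; Mandros et al. 2017) removes the null bias, but leaves fluctuations of order $\sqrt\nu/n$. Standardising (Romano et al. 2014) fixes the scale, but the result no longer estimates MI. The closest aim to ours is that of Steck (2006). He asked for a score with a common null scale which reduces to a function of MI under dependence, and proposed $(2n\hat I_{ML})^{1/2}-\nu^{1/2}$. This relies on the chi-squared approximation. For a predictor with $n$ distinct values and an independent fair binary target, the score with $\nu=n-1$ is about $0.18\sqrt n$.

Variational lower bounds on MI (Nguyen et al. 2010), evaluated on held-out data, do not overestimate on average. They take both signs, however, so their mean does not control their size. Sample complexities for testing whether information vanishes are given by Seyfried et al. (2025), and limits on estimating it from rare levels are discussed by Hernández (2026).

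We obtain three groups of results.

1. For an independent binary target with class probabilities bounded below, we determine the order of the bias of the existing rules (Theorem 1). The MSE rule gains at most a constant factor over ML. The SE rule removes the dependence on the number of levels when they are equally frequent, but gains only a constant factor when one level holds half of the sample.
2. We give a new closed-form rule whose plug-in CMI is non-negative and has mean at most $24/n$ under conditional independence (Theorem 2). Nothing is assumed about the alphabets, the marginals or $n$. For a fixed dependent distribution with finite support, the estimator is equivalent to ML to first order. We know of no earlier alphabet-free bound of this kind for a shrinkage estimator.
3. For targets with conditional class probabilities bounded below, we prove an exponential bound valid under any dependence (Theorem 3). Without conditioning we also prove two-sided bounds (Theorem 4). Guarantees for variable selection follow.

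Section 2 treats the existing rules, Sect. 3 defines the new one and Sect. 4 gives its properties. Section 5 applies them to variable selection and Sect. 6 concludes. The longer proofs are in the appendices.

## 2 Shrinkage estimators of information: previous approaches

### 2.1 Notation

Let $(X_i,Y_i,Z_i)$, $i=1,\dots,n$, with $n\ge2$, be independent observations from a probability mass function $p$ on a product of countable sets. Write $I=I(X,Y|Z)$, and denote counts by $n(x,y,z)$, $n(x,z)$ and so on. Put

$$\hat p=\frac{n(x,y,z)}{n},\qquad \hat q=\frac{n(x,z)\,n(y,z)}{n\,n(z)},\qquad \hat p_\lambda=\lambda\hat q+(1-\lambda)\hat p,\quad 0\le\lambda\le1 .$$

Thus $\hat q$ is the ML estimator under conditional independence. The *unconditional case* is that of constant $Z$. Sums of empirical quantities run over the cells with $\hat q>0$.

Let $\Delta=\hat p-\hat q$, and let $Q=n\sum\Delta^2/\hat q$ be Pearson's statistic. All $\hat p_\lambda$ have the same $(X,Z)$ and $(Y,Z)$ marginals, so the CMI of $\hat p_\lambda$ equals

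$$\hat I(\lambda)=\sum\hat q\,\psi\big((1-\lambda)\Delta/\hat q\big),\qquad \psi(u)=(1+u)\log(1+u)-u .$$

It is non-negative and non-increasing in $\lambda$, and $\hat I_{ML}=\hat I(0)$.

Some results assume that $Y$ takes values in a set $\mathcal Y$ with $|\mathcal Y|\ge2$ and that

$$p(y|z)\ge\beta>0\quad\text{for all } y\in\mathcal Y\text{ and all } z \text{ with } p(z)>0. \tag{1}$$

Then $|\mathcal Y|\le1/\beta$. The letters $c,C$, with or without indices, denote positive constants depending only on $\beta$. We write $a\asymp b$ for $cb\le a\le Cb$.

**Lemma 1** *(i) If $\hat\beta$ is the smallest positive value of $n(y,z)/n(z)$, then*

$$\tfrac12\hat\beta(1-\lambda)^2Q\le n\hat I(\lambda)\le(1-\lambda)^2Q .$$

*(ii) Let $q(x,y,z)=p(x,z)p(y|z)$ and $\chi^2=\sum_{q>0}(p-q)^2/q$. Under (1), $\beta\chi^2/2\le I\le\chi^2$.*

*Proof* Since $\psi''(u)=1/(1+u)$ and $\log(1+u)\le u$, we have $u^2/(2\max(1,1+u))\le\psi(u)\le u^2$ for $u\ge-1$. Now use $\hat p_\lambda/\hat q\le1/\hat\beta$ and $p/q\le1/\beta$. □

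We will use the Hanson–Wright inequality (Rudelson and Vershynin 2013, Theorem 1.1). If $\eta$ has independent centred coordinates in $[-1,1]$, then for every square matrix $A$ and $u>0$,

$$\mathbb P\big(|\eta^TA\eta-\mathbb E\,\eta^TA\eta|>u\big)\le2\exp\big(-c\min(u^2/\|A\|_F^2,\;u/\|A\|)\big). \tag{2}$$

In particular, $\eta^TA\eta-\mathbb E\,\eta^TA\eta$ has $L^4$ norm at most $C\|A\|_F$.

### 2.2 The MSE and SE rules

Consider the unconditional case. Let $\hat\lambda_{MSE}$ and $\hat\lambda_{SE}$ be the weights denoted by $\hat\lambda^{Ind}_{MSE}$ and $\hat\lambda^{Ind}_{SE}$ in Łazęcka and Mielniczuk (2022). Put $D=\sum\Delta^2$ and $T=\sum\hat q\Delta$, and let

$$G=\Big(1-\sum_x\hat p(x)^2\Big)\Big(1-\sum_y\hat p(y)^2\Big)$$

be the product of the two Gini indices. The following forms are verified in Appendix A.

**Lemma 2** *If $D>0$, then*

$$1-\hat\lambda_{SE}=\frac{n(n-1)D-nG-T}{(n-1)^2D},\qquad 1-\hat\lambda_{MSE}=\frac{(n^2-n+2)D+4(n-1)T}{nG+(n^2-2n+2)D+4(n-1)T}.$$

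Let $\hat I_{SE}$ and $\hat I_{MSE}$ be the values of $\hat I(\lambda)$ at these weights, truncated to $[0,1]$. Both are zero if $D=0$.

Let $k$ be the number of distinct values among $X_1,\dots,X_n$. For $k\ge2$, let $\Sigma$ be the $k\times k$ matrix with entries $\hat p(x)\mathbb I(x=x')-\hat p(x)\hat p(x')$. The *effective number of levels* is

$$r=(\operatorname{tr}\Sigma)^2/\operatorname{tr}\Sigma^2\in[1,k-1].$$

**Theorem 1** *In the unconditional case, let $Y$ be binary, independent of $X$, and satisfy (1). Let $\mathbb E_X$ denote expectation given $X_1,\dots,X_n$. Whenever $k\ge2$,*

$$1+n\,\mathbb E_X\hat I_{ML}\asymp k,\qquad 1+n\,\mathbb E_X\hat I_{MSE}\asymp k,\qquad 1+n\,\mathbb E_X\hat I_{SE}\asymp k/r .$$

The proof is in Appendix B.

*Remark 1* If the observed levels are equally frequent, then $r=k-1$. The SE rule then has bias $O(1/n)$ for any number of levels, while that of the MSE rule grows like $k/n$.

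Suppose instead that $X$ has one level of probability $1/2$ and $n^2$ further equally likely levels. With probability tending to one, $k\ge n/3$ and one diagonal entry of $\Sigma$ exceeds $1/5$, so that $r\le25$. All three estimators then have mean at least $c$ for large $n$, although $I=0$.

## 3 Shrinkage estimators of information: a new proposal based on Pearson error

In the last example the squared error is governed by the frequent level, while the spurious information comes from the rare ones. Lemma 1 suggests weighting the cells as Pearson's statistic does. We therefore consider the *Pearson error*

$$PE(\lambda)=\sum(\hat p_\lambda-p)^2/\hat q .$$

Since $\sum\Delta=0$, its minimiser over the real line satisfies

$$1-\lambda=\frac nQ\sum p\,(\hat p/\hat q-1).$$

Following the derivation of $\hat\lambda_{SE}$, we estimate the expectation under $p$ by leaving out one observation at a time. For $(X_i,Y_i,Z_i)=(x,y,z)$, the ratio $\hat p/\hat q$ computed without observation $i$ is

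$$R_i=\frac{(n(z)-1)(n(x,y,z)-1)}{(n(x,z)-1)(n(y,z)-1)} .$$

We set $R_i=1$ when the denominator vanishes. Let $k_z$ and $l_z$ be the numbers of values of $X$ and $Y$ observed in stratum $z$, and put

$$U=\sum_{i=1}^n(R_i-1),\qquad d=\sum_{z:\,n(z)\ge2}\frac{n(z)}{n(z)-1}(k_z-1)(l_z-1).$$

The quantity $d$ is the usual permutation mean of $Q$, and we use it as a floor for the denominator. The proposed rule is

$$1-\hat\lambda_{PE}=\min\Big\{1,\frac{U_+}{\max(Q,d)}\Big\},\qquad \hat I_{PE}=\hat I(\hat\lambda_{PE}), \tag{3}$$

where $U_+=\max(U,0)$. If $d=0$, then $\Delta=0$ and $\hat I_{PE}=0$. Otherwise Lemma 1 gives

$$n\hat I_{PE}\le\min\big(U_+,\;U_+^2/d\big). \tag{4}$$

*Remark 2* We always have $R_i\ge n(z)(n(x,y,z)-1)/(n(x,z)n(y,z))$. Summing gives $U\ge Q-L$, where $L=\sum\hat p/\hat q$. Hence $\hat\lambda_{PE}\le L/Q$ whenever $Q\ge d>0$.

For fixed $p$ with finite support and $I>0$, both $L$ and $d$ stay bounded and $Q/n\to\chi^2>0$ almost surely. Thus $\hat\lambda_{PE}=O(1/n)$, and the modulus of continuity of $u\log u$ gives $\hat I_{ML}-\hat I_{PE}=O(\log n/n)$. So $\hat I_{PE}$ is consistent and has the same limit law on the $\sqrt n$ scale as $\hat I_{ML}$.

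## 4 Finite-sample behaviour of $\hat I_{PE}$

**Theorem 2** *If $X$ and $Y$ are conditionally independent given $Z$, then*

$$\mathbb E\,\hat I_{PE}\le\frac{24}{n}.$$

*The bound also holds conditionally on the counts $n(x,z)$ and $n(y,z)$.*

*Proof* Condition on all $(X_i,Z_i)$ and on the counts $n(y,z)$. This fixes $d$. The values of $Y$ are arranged uniformly at random within each stratum, independently between strata. Let $U_z$ and $d_z$ be the contributions of stratum $z$ to $U$ and $d$. By (4) it suffices to show that

$$\mathbb E\,U_z=0,\qquad \mathbb E\,U_z^2\le24\,d_z . \tag{5}$$

Fix a stratum of size $N$ and omit $z$ from the counts and from $k_z,l_z$. If $N\le2$, every $R_i$ equals 1, so let $N\ge3$. Define an $N\times N$ matrix $A$ with zero diagonal as follows. If $n(X_i)=1$, row $i$ is zero. Otherwise

$$A_{ij}=\frac{\mathbb I(X_j=X_i)}{n(X_i)-1}-\frac1{N-1},\qquad j\ne i .$$

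Define $B$ from $Y$ in the same way. All rows of $A$ and $B$ sum to zero, and expanding the product gives $\sum_jA_{ij}B_{ij}=(R_i-1)/(N-1)$. Thus $U_z$ is distributed as

$$(N-1)\sum_{i\ne j}A_{ij}B_{\pi(i)\pi(j)},$$

with $B$ fixed and $\pi$ a uniform permutation. Its mean is zero.

We compute the second moment as in Mantel (1967). Put

$$a_1=\sum_{i,j}A_{ij}^2,\qquad a_2=\sum_{i,j}A_{ij}A_{ji},\qquad a_3=\sum_j\Big(\sum_iA_{ij}\Big)^2 .$$

We claim that all three lie in $[0,\bar a]$, where $\bar a=2N(k-1)/(N-1)$. First,

$$a_1=\sum_{x:\,n(x)\ge2}\frac{n(x)(N-n(x))}{(n(x)-1)(N-1)}\le\frac2{N-1}\sum_{x:\,n(x)\ge1}(N-n(x))=\bar a .$$

Next, each $A_{ij}A_{ji}$ equals $A_{ij}^2$ or $0$, so $0\le a_2\le a_1$. Finally, let $s$ be the number of levels observed once. Their columns have sum $-(N-s)/(N-1)$, and the other columns have sum $s/(N-1)$. Hence $a_3=Ns(N-s)/(N-1)^2$. If this is non-zero, then $s\le k-1$ and $N-s\le N-1$, which proves the claim.

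Now group the quadruples $i\ne j$, $i'\ne j'$ by their coincidences. The zero row sums give the following table.

| Coincidences | Distinct indices | Sum of $A_{ij}A_{i'j'}$ |
|---|---|---|
| $i=i'$, $j=j'$ | 2 | $a_1$ |
| $i=j'$, $j=i'$ | 2 | $a_2$ |
| only $i=i'$ | 3 | $-a_1$ |
| only $j=j'$ | 3 | $a_3-a_1$ |
| only $j=i'$ | 3 | $-a_2$ |
| only $i=j'$ | 3 | $-a_2$ |
| none | 4 | $a_1+a_2-a_3$ |

The first six sums are at most $\bar a$ in absolute value, and the last is at most $2\bar a$. The same holds for $B$ with $\bar b=2N(l-1)/(N-1)$.

A pattern with $e$ distinct indices contributes to $\mathbb E\,U_z^2/(N-1)^2$ the product of its sums for $A$ and $B$, divided by $(N)_e=N(N-1)\cdots(N-e+1)$. For $N\ge4$ we obtain

$$\mathbb E\,U_z^2\le(N-1)^2\,\bar a\bar b\Big(\frac2{(N)_2}+\frac4{(N)_3}+\frac4{(N)_4}\Big)=8\,\frac{N-1}{N-3}\,d_z\le24\,d_z .$$

For $N=3$ the last pattern is absent, and the first two terms give exactly $24d_z$. □

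*Remark 3* In the conditional statement, 24 cannot be replaced by a number below 6. Take many strata, each a $2\times2$ table with all margins equal to 2. Then $(Q_z,U_z)$ equals $(4,8)$ with probability $1/3$ and $(0,-4)$ otherwise, so (5) is an equality. As the number of strata grows, $Q/d\to1$ and $U/\sqrt{24d}$ tends in law to a standard normal variable $V$. Since $\psi(u)\sim u^2/2$ at zero, $n\hat I_{PE}$ tends in law to $12V_+^2$, whose mean is 6. Fatou's lemma gives the assertion.

Comparing many candidates requires a tail bound. The next result also shows that weak true dependence cannot release the large bias of $\hat I_{ML}$.

**Theorem 3** *For every $p$ satisfying (1),*

$$\mathbb E\exp(cn\hat I_{PE})\le2\exp(nI/\beta).$$

*Consequently $\mathbb E\,\hat I_{PE}\le C(I+1/n)$, and $\mathbb P\big(\hat I_{PE}>C(I+t/n)\big)\le2e^{-t}$ for all $t>0$.*

*Proof* Suppose first that $I=0$, and condition on all $(X_i,Z_i)$. The $Y_i$ are then independent with laws $p(\cdot|Z_i)$.

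*Step 1: one stratum.* Keep the notation of the previous proof. We may take $N\ge3$ and $k\ge2$, since otherwise $U_z=0$. Let $\xi_y=(\mathbb I(Y_i=y))_i$ and $\eta_y=\xi_y-p(y|z)\mathbf 1$. Because $A\mathbf 1=0$,

$$U_z=\sum_{y:\,n(y)\ge2}\frac{N-1}{n(y)-1}\,\xi_y^TA\xi_y,\qquad \xi_y^TA\xi_y=\eta_y^TA\eta_y+p(y|z)\mathbf 1^TA\eta_y .$$

The matrix $A$ has zero diagonal. Both $\|A\|_F^2=a_1$ and $\|A^T\mathbf 1\|^2=a_3$ are at most $4(k-1)$. Its absolute row and column sums are at most 2, so $\|A\|\le2$.

Outside an event of probability at most $\beta^{-1}e^{-\beta N/8}$, all $n(y)\ge\beta N/2$. The weights $(N-1)/(n(y)-1)$ above are then at most $4/\beta$. So (2) and Hoeffding's inequality give

$$\mathbb P(|U_z|>u)\le C\exp\big(-c\min(u^2/(k-1),\,u)\big) \tag{6}$$

for $u\le2N/\beta$, because in that range the exceptional probability is at most $Ce^{-cu}$. Moreover $0\le R_i\le2N/n(Y_i)$, so $|U_z|\le2N/\beta$. Hence (6) holds for all $u>0$.

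Integrating (6) gives $\mathbb E\,U_z^{2j}\le j!\,(C(k-1))^j+(2j)!\,C^{2j}$ for $j\ge1$. A centred variable whose even moments are bounded by $j!\,v^j+(2j)!\,b^{2j}$ is sub-gamma with variance factor $4(v+b^2)$ and scale $2b$ (Boucheron et al. 2013, Theorem 2.3). As $U_z$ is centred by (5),

$$\mathbb E\,e^{\theta U_z}\le e^{C\theta^2(k-1)}\qquad\text{for }0\le\theta\le c .$$

*Step 2: all strata.* Let $\nu=\sum_z(k_z-1)$, summed over the observed strata. If $\nu=0$, then $\hat I_{PE}=0$. Otherwise, independence of the strata and Chernoff's bound give

$$\mathbb P(U>u)\le\exp\big(-c\min(u^2/\nu,\,u)\big).$$

Next, $d_z\ge(k_z-1)\mathbb I(l_z\ge2)$. This is at least the number of observations, among those numbered $2,\dots,k_z$ in the stratum, whose class differs from that of the first. By (1), $d$ is therefore stochastically larger than a $\mathrm{Bin}(\nu,\beta)$ variable, and $\mathbb P(d<\beta\nu/2)\le e^{-\beta\nu/8}$.

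Now apply (4). For $t\ge\nu$ we have $\mathbb P(n\hat I_{PE}>t)\le\mathbb P(U>t)\le e^{-ct}$. For $t<\nu$,

$$\mathbb P(n\hat I_{PE}>t)\le\mathbb P(d<\beta\nu/2)+\mathbb P\big(U>\sqrt{\beta\nu t/2}\big)\le2e^{-ct}.$$

Hence $\mathbb E\exp(2c_1n\hat I_{PE})\le4$ for some $c_1$, whenever $I=0$.

*Step 3: general $p$.* The distribution $q$ of Lemma 1 is conditionally independent, satisfies (1) and dominates $p$. By the Cauchy–Schwarz inequality and Lemma 1(ii),

$$\mathbb E_p\,e^{c_1n\hat I_{PE}}\le\big(\mathbb E_q\,e^{2c_1n\hat I_{PE}}\big)^{1/2}(1+\chi^2)^{n/2}\le2e^{nI/\beta}.$$

The two consequences follow from the inequalities of Jensen and Markov. □

We next describe what $\hat I_{PE}$ measures in a sparse table. In the unconditional case put

$$\gamma(x)=\sum_y\big(p(y|x)-p(y)\big)^2\le2,\qquad \Lambda=\sum_{i:\,n(X_i)\ge2}\gamma(X_i).$$

By Lemma 1(ii), $\mathbb E\,\gamma(X)\asymp I$. Up to constants, $\Lambda/n$ is thus the information carried by those observations whose level occurs at least twice.

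**Theorem 4** *In the unconditional case assume (1), and let $k$ be the number of observed levels of $X$. For every $t\ge1$, with probability at least $1-Ce^{-t}$,*

$$c\,\frac{\Lambda^2}{\Lambda+k}-Ct\;\le\;n\hat I_{PE}\;\le\;C\Big(\frac{\Lambda^2}{\Lambda+k}+t\Big).$$

The proof is in Appendix C. Additional levels only discount the signal, by the factor $\Lambda/(\Lambda+k)$. They do not enter the error term.

## 5 Variable selection

Let $X^{(1)},\dots,X^{(M)}$ be discrete candidates with arbitrary alphabets and arbitrary mutual dependence. A candidate may itself be a vector of predictors, as in the joint mutual information criterion. Write $X^{(S)}$ for the candidates with indices in $S$, and fix $\alpha\in(0,1)$.

**Corollary 1** *Suppose that (1) holds with $Z=(X^{(1)},\dots,X^{(M)})$, and let $s\ge1$ be an integer. With probability at least $1-\alpha$, for all $S$ with $|S|<s$ and all $j\notin S$,*

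$$\hat I_{PE}(X^{(j)},Y|X^{(S)})\le C\Big(I(X^{(j)},Y|X^{(S)})+\frac{s\log M+\log(2/\alpha)}n\Big).$$

*Proof* By averaging, (1) holds for every $Z=X^{(S)}$. Apply Theorem 3 to each of the at most $M^s$ pairs $(j,S)$. □

On this event, a single threshold prevents forward selection from adding, in its first $s$ steps, a variable that is conditionally independent of $Y$ given those already chosen. The threshold grows linearly in $s$, although the number of strata may grow exponentially.

For marginal screening we also obtain a guarantee of detection.

**Corollary 2** *Suppose that (1) holds with constant $Z$, and put $t=\log(eM/\alpha)$. There are constants $C_0,C_1$ such that the following hold simultaneously with probability at least $1-\alpha$.*

*(i) Every candidate independent of $Y$ has $\hat I_{PE}\le C_0t/n$.*

*(ii) A candidate with $m$ possible values and $\varepsilon=\min(1,I(X^{(j)},Y))>0$ has $\hat I_{PE}>C_0t/n$, provided that*

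$$n\ge C_1\Big(\frac t\varepsilon+\min\Big\{\frac{m^{3/4}t^{1/4}}{\varepsilon},\;\frac{m^{2/3}t^{1/3}}{\varepsilon^{4/3}}\Big\}\Big). \tag{7}$$

The proof is in Appendix D. The alphabets of the irrelevant candidates do not appear in (7).

No guarantee with this property holds for $\hat I_{ML}$, $\hat I_{MSE}$ or $\hat I_{SE}$. For a binary target these scores are at most $\log2$, so the irrelevant variable of Remark 1 scores above a positive constant with probability bounded away from zero. With such probability it outranks a fixed binary variable with small enough positive information, however large $n$ is.

For bounded $t$, the order in (7) is $\min(m^{3/4}/\varepsilon,\,m^{2/3}/\varepsilon^{4/3})$. For a fixed number of classes, Seyfried et al. (2025) show that this is, up to logarithmic factors, the worst-case sample complexity of testing $I=0$ against $I\ge\varepsilon$. The same rate occurs in two-sample testing in Hellinger distance (Diakonikolas and Kane 2016). The statistic $U$ is related to the weighted collision statistics of that literature (Chan et al. 2014; Canonne et al. 2018; Kim et al. 2023). The new point in Corollary 2 is that, under (1), the rate is attained by ranking the candidates with one estimator of MI, which uses neither $m$ nor $\varepsilon$.

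## 6 Conclusions

For a binary target with class probabilities bounded below, the two existing rules differ in the order of their null bias. The MSE rule leaves the order of the ML bias unchanged, whereas the SE rule divides it by the effective number of levels. This may partly explain the experiments of Łazęcka and Mielniczuk (2022). Applying their cross-validation argument to the Pearson error, with a floor on the denominator, reduces the null bias of CMI to at most $24/n$ for all discrete distributions.

The constants in Theorems 1, 3 and 4 are not explicit, and we report no numerical comparison. The finite-sample lower bound is proved only without conditioning. Its extension to many small strata remains open.

## Appendix A: Proof of Lemma 2

Write $a=\hat p(x)$ and $b=\hat p(y)$, so that $\hat p=ab+\Delta$. The row and column sums of $\Delta$ vanish. Therefore

$$\sum\hat p\,(1-a)(1-b)=G+T,\qquad\sum\hat p\,\Delta=D+T .$$

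By formula (21) of Łazęcka and Mielniczuk (2022),

$$D\hat\lambda_{SE}=\sum\hat p\Big(\Delta+\frac{(na-1)(nb-1)}{(n-1)^2}-\frac{n\hat p-1}{n-1}\Big)=\frac{\sum\hat p\,[n(1-a)(1-b)-(n-1)\Delta]}{(n-1)^2}.$$

The last numerator equals $nG+T-(n-1)D$, which gives the first formula.

The weight $\hat\lambda_{MSE}$ is their ratio (4), with $\hat p$ substituted into the moments listed in their Theorem 1. Its numerator is

$$\frac{n-1}{n^2}\sum\hat p\,[(1-a)(1-b)-\Delta]=\frac{n-1}{n^2}(G-D).$$

Expanding in $\Delta$, the summand of its denominator is

$$\frac{n-1}{n^3}\big[n\,a(1-a)b(1-b)+(n^2-2n+2)\Delta^2+4(n-1)ab\Delta\big],$$

plus constant multiples of $\Delta$, $a\Delta$ and $b\Delta$, which sum to zero. This gives the second formula. □

## Appendix B: Proof of Theorem 1

All probabilities are conditional on $X_1,\dots,X_n$. Code $Y$ as $0$ or $1$, and put $\eta_i=Y_i-\mathbb EY$, $\sigma^2=\operatorname{Var}Y\ge\beta/2$ and $v=\bar Y(1-\bar Y)$.

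Let $F$ be the $n\times k$ matrix with entries $\mathbb I(X_i=x)-\hat p(x)$, so that $F^TF=n\Sigma$. Put

$$H=FF^T,\qquad h=\operatorname{tr}H,\qquad f=\|H\|_F=h/\sqrt r,\qquad S=\eta^TH\eta .$$

Then $n^2D=2S$, $nG=2hv$ and $|T|\le\max|\Delta|\le\min(1,\sqrt D)$. Also $0\le H_{ii}\le2$, and $h=\sum_xn(x)(n-n(x))/n$ lies in $[k-1,n]$. Hence

$$f^2/h=h/r\ge\kappa:=(k-1)/r\ge1 . \tag{8}$$

Let $\Pi_0$ be the orthogonal projection onto the columns of $F$, which has rank $k-1$, and put $S_0=\eta^T\Pi_0\eta$. If $v>0$, then $Q=S_0/v\le n$, and otherwise $Q=0$. We have $\mathbb ES_0=\sigma^2(k-1)$ and, by (2), $\operatorname{Var}S_0\le Ck$. By Chebyshev's inequality, the events

$$E_1=\{v\ge\sigma^2/2\},\qquad E_2=\{S_0\ge\sigma^2(k-1)/2\}$$

fail with probabilities at most $C/n$ and $C/k$. By Lemma 1,

$$n\hat I(\lambda)\ge c(1-\lambda)^2k\quad\text{on }E_1\cap E_2 . \tag{9}$$

With $\rho=n/(n-1)$, Lemma 2 reads $1-\hat\lambda_{SE}=\rho W/S$, where $W=S-\rho(hv+T/2)$. Write $W=W_0+W_1$ with

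$$W_0=\sum_{i\ne j}H_{ij}\eta_i\eta_j,\qquad W_1=\sum_iH_{ii}(\eta_i^2-\sigma^2)+h(\sigma^2-\rho v)-\rho T/2 .$$

By (2), $\|W_0\|_4\le Cf$. Since $\sum H_{ii}^2\le2h$, $\|\sigma^2-\rho v\|_4\le C/\sqrt n$ and $1\le h\le n$, we have $\|W_1\|_4\le C\sqrt h$. By (8) this is at most $Cf/\sqrt\kappa$.

*Upper bounds.* We have $\mathbb E[Q;E_1^c]\le C$ and $\mathbb E[Q;E_1]\le2(k-1)$. So $n\mathbb E\hat I\le Ck$ for all three estimators. This also settles the SE rule when $h\sigma^2\le2$, because then $k\le C$.

Otherwise $hv\ge1$ on $E_1$. There $W>0$ implies $S\ge hv/2$, so the truncated value of $1-\hat\lambda_{SE}$ is at most $C|W|/h$. Lemma 1 and the Cauchy–Schwarz inequality give

$$n\mathbb E\hat I_{SE}\le C+Ch^{-2}\|W\|_4^2\|S_0\|_2\le C+Ck/r .$$

*Lower bound for the SE rule.* We may assume that $\kappa$ exceeds a large constant, since the claim is trivial otherwise. Then $W_0$ is centred and

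$$\mathbb EW_0^2=2\sigma^4\Big(f^2-\sum_iH_{ii}^2\Big)\ge\sigma^4f^2 .$$

Hölder's inequality and the fourth moment bound give $\mathbb E(W_0)_+=\frac12\mathbb E|W_0|\ge cf$. By the Paley–Zygmund inequality, $\mathbb P(W_0\ge2c_1f)\ge c_2$.

For large $\kappa$, each of the events $\{|W_1|>c_1f\}$, $E_1^c$ and $E_2^c$ has probability at most $c_2/8$, as $n\ge k>\kappa$. So does $\{S>8h/c_2\}$, by Markov's inequality. With probability at least $c_2/2$ we thus have $E_1\cap E_2$ and $1-\hat\lambda_{SE}\ge cf/h=c/\sqrt r$. Now (9) gives $n\mathbb E\hat I_{SE}\ge ck/r$.

*Lower bounds for the MSE rule and ML.* We may assume that $k$ is large. Since $\mathbb ES=\sigma^2h$ and $\mathbb ES^2\le Ch^2$, the event $\{S\ge\sigma^2h/2\}$ has probability at least $c_3$. On it $4(n-1)|T|\le4\sqrt{2S}\le S/2$.

In the formula for $1-\hat\lambda_{MSE}$, the numerator is then at least $S/2$ and the denominator lies in $[S/2,CS]$. So $1-\hat\lambda_{MSE}\ge c$. Intersecting with $E_1\cap E_2$ and using (9) gives $n\mathbb E\hat I_{MSE}\ge ck$. Finally, $\hat I_{ML}\ge\hat I_{MSE}$. □

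## Appendix C: Proof of Theorem 4

Since $\Lambda\le2n$ and $\hat I_{PE}\le\log(1/\beta)$, the claim is trivial for $t\ge c_0n$. Assume $t<c_0n$, with $c_0$ small. Put $b_y=(n(y)-1)/(n-1)$ and $\epsilon_y=p(y)-b_y$. By Hoeffding's inequality, outside an event of probability $Ce^{-t}$ we have, for all $y$,

$$n\epsilon_y^2\le Ct,\qquad \beta/2\le b_y\le1-\beta/2 .$$

In particular $n(y)\ge2$ and $\hat p(y)\ge b_y\ge\beta/2$.

*A representation of $U$.* Let $K_{ij}=1/(n(X_i)-1)$ if $i\ne j$ and $X_i=X_j$, and let $K_{ij}=0$ otherwise. Then $K$ is symmetric, $\|K\|\le1$ and $\|K\|_F^2\le2k$. Let $\Pi$ be the orthogonal projection, of rank $k$, onto the vectors that are constant on each level of $X$. On such a vector, $K$ sets to zero the coordinates of levels seen once and leaves the others unchanged.

Let $n'=\mathbf 1^TK\mathbf 1$, $\xi_y=(\mathbb I(Y_i=y))_i$ and $\zeta_y=\xi_y-b_y\mathbf 1$. Using $\sum_y\xi_y=\mathbf 1$ and $\sum_yb_y=(n-|\mathcal Y|)/(n-1)$, we get

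$$U=\sum_y\frac{\xi_y^TK\xi_y}{b_y}-n'=\sum_y\frac{\zeta_y^TK\zeta_y}{b_y}+\frac{n'(|\mathcal Y|-1)}{n-1}. \tag{10}$$

The last term lies in $[0,C]$.

Write $\zeta_y=g_y+\epsilon_y\mathbf 1+\eta_y$, where $g_y=(p(y|X_i)-p(y))_i$. Then $\sum_y\|Kg_y\|^2=\Lambda$. Given $X_1,\dots,X_n$, the coordinates of $\eta_y$ are independent and centred. By Hoeffding's inequality and (2), outside a further event of probability $Ce^{-t}$ we have, for all $y$,

$$|g_y^TK\eta_y|\le C\sqrt{\Lambda t},\qquad|\mathbf 1^TK\eta_y|\le C\sqrt{nt},$$

$$|\eta_y^TK\eta_y|\le C(\sqrt{kt}+t),\qquad\|\Pi\eta_y\|^2\le C(k+t).$$

Put $\omega=\sqrt{(\Lambda+k)t}+t$. Expanding the quadratic form gives $|\zeta_y^TK\zeta_y-\|Kg_y\|^2|\le C\omega$. By (10),

$$\Lambda-C\omega\le U\le2\Lambda/\beta+C\omega . \tag{11}$$

*Upper bound.* If $k=1$, then $\hat I_{PE}=0$. Otherwise $d\ge k/2$, and (4) gives $n\hat I_{PE}\le C\phi(U_+)$, where $\phi(u)=u^2/(u+k)$. By (11), $U_+\le C\max(\Lambda,\sqrt{kt},t)$. The function $\phi$ is increasing and satisfies $\phi(au)\le a^2\phi(u)$ for $a\ge1$. Both $\phi(\sqrt{kt})$ and $\phi(t)$ are at most $t$. The upper bound follows.

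*Lower bound.* We may assume that $\phi(\Lambda)\ge C_2t$ with $C_2$ large. Then $\Lambda\ge C_2t$ and $\omega\le2\Lambda/\sqrt{C_2}$, so (11) gives $U\ge\Lambda/2$.

Compare

$$Q=\sum_y\frac{\|\Pi(\xi_y-\hat p(y)\mathbf 1)\|^2}{\hat p(y)}\qquad\text{and}\qquad Q'=\sum_y\frac{\|\Pi\zeta_y\|^2}{b_y}.$$

Each numerator of $Q'$ exceeds that of $Q$ by $n(\hat p(y)-b_y)^2\le2$. Hence $Q\le Q'\le C(Q+1)$. Since $\sum_y\|g_y\|^2\le\Lambda+2k$ and $t\le\Lambda$, the bounds above give $Q\le C(\Lambda+k)$.

We also need a lower bound on $Q$. Consider a level with $N$ observations, on which the coordinates of $\zeta_y$ have sum $\tau$. It contributes $\tau^2/N$ to $\|\Pi\zeta_y\|^2$. Every coordinate of $\zeta_y$ is at least $\beta/2$ in absolute value. So for $N\ge2$ the level contributes to $\zeta_y^TK\zeta_y$ at most

$$\frac{\tau^2-N\beta^2/4}{N-1}\le\frac{2\tau^2}N-\frac{\beta^2}4 .$$

For $N=1$ it contributes $0$, which is also at most the right-hand side. Summing over the levels and using (10), we get $U+ck\le C(Q+1)$. As $U\ge C_2/2$ is large, $Q\ge c(U+k)$.

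Since $d\le Ck$, it follows that $\max(Q,d)\le CQ$ and $U\le CQ$. By (3), $1-\hat\lambda_{PE}\ge cU/Q$. Lemma 1 now gives $n\hat I_{PE}\ge cU^2/Q\ge c\,\phi(\Lambda)$. □

## Appendix D: Proof of Corollary 2

It suffices to bound the failure probability for each candidate by $Ce^{-t}$. Replacing $t$ by $t+\log C\le C't$ and taking a union bound then gives the result. Part (i) follows from Theorem 3.

For (ii), note that $\Lambda\ge\Lambda_0:=\sum_x\gamma(x)(n(x)-1)_+$, and that $\Lambda_0$ cannot decrease when observations are added. An independent Poisson sample size with mean $n/2$ is at most $n$ with probability at least $1/2$. Therefore

$$\mathbb E\,e^{-\Lambda_0}\le2\prod_x\mathbb E\,e^{-\gamma(x)(V_x-1)_+},$$

where $V_x$ is Poisson with mean $\mu_x=np(x)/2$.

For $0\le\gamma\le2$ we have $1-e^{-\gamma}\ge\gamma/3$. A factor with $\mu\ge6$ is thus at most $e^{\gamma-\mu\gamma/3}\le e^{-\mu\gamma/6}$. A factor with $\mu<6$ is at most $1-\gamma\,\mathbb P(V=2)/3\le e^{-c\gamma\mu^2}$. By Markov's inequality, with probability at least $1-2e^{-t}$,

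$$\Lambda\ge c\sum_x\gamma(x)\min(\mu_x,\mu_x^2)-t .$$

By Lemma 1(ii), $\sum_xp(x)\gamma(x)\ge\beta\chi^2\ge\beta\varepsilon$. Half of this sum comes either from the levels with $\mu_x\ge1$ or from the others. In the second case, the Cauchy–Schwarz inequality gives $\sum_{\mu_x<1}\gamma(x)p(x)^2\ge(\beta\varepsilon/2)^2/(2m)$. In both cases

$$\Lambda\ge c\Lambda_*-t,\qquad\Lambda_*=\min(n\varepsilon,\;n^2\varepsilon^2/m).$$

Take $C_1\ge1$. Treating $t\ge m$ and $t<m$ separately, we see that (7) implies $n\varepsilon\ge C_1\max(t,\sqrt{mt})$, and hence $n^2\varepsilon^2/m\ge C_1t$. Depending on which term attains the minimum in (7), we also have $n^2\varepsilon^2/m\ge C_1\sqrt{mt}$ or $n^2\varepsilon^2/m\ge C_1\sqrt{nt}$. As $k\le\min(m,n)$,

$$\Lambda_*\ge C_1\max(t,\sqrt{kt}).$$

For large $C_1$ this gives $\Lambda^2/(\Lambda+k)\ge cC_1t$, and Theorem 4 yields $n\hat I_{PE}>C_0t$. □

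## References

Boucheron S, Lugosi G, Massart P (2013) Concentration inequalities. Oxford University Press, Oxford

Canonne CL, Diakonikolas I, Kane DM, Stewart A (2018) Testing conditional independence of discrete distributions. In: Proceedings of STOC 2018

Chan SO, Diakonikolas I, Valiant G, Valiant P (2014) Optimal algorithms for testing closeness of discrete distributions. In: Proceedings of SODA 2014

Diakonikolas I, Kane DM (2016) A new approach for testing properties of discrete distributions. In: Proceedings of FOCS 2016

Fienberg SE, Holland PW (1973) Simultaneous estimation of multinomial cell probabilities. J Am Stat Assoc 68:683–691

Hausser J, Strimmer K (2009) Entropy inference and the James–Stein estimator, with application to nonlinear gene association networks. J Mach Learn Res 10:1469–1484

Hernández DG (2026) When is simple target encoding optimal? Moment exactness for sparse categorical features, and the limits of estimating their information. arXiv:2611.37578

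Kim I, Neykov M, Balakrishnan S, Wasserman L (2023) Conditional independence testing for discrete distributions: beyond χ²- and G-tests. arXiv:2308.05373

Łazęcka M, Mielniczuk J (2022) Squared error-based shrinkage estimators of discrete probabilities and their application to variable selection. Stat Pap. https://doi.org/10.1007/s00362-022-01308-w

Mandros P, Boley M, Vreeken J (2017) Discovering reliable approximate functional dependencies. In: Proceedings of KDD 2017

Mantel N (1967) The detection of disease clustering and a generalized regression approach. Cancer Res 27:209–220

Nguyen X, Wainwright MJ, Jordan MI (2010) Estimating divergence functionals and the likelihood ratio by convex risk minimization. IEEE Trans Inf Theory 56:5847–5861

Romano S, Bailey J, Vinh NX, Verspoor K (2014) Standardized mutual information for clustering comparisons: one step further in adjustment for chance. In: Proceedings of ICML 2014

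Rudelson M, Vershynin R (2013) Hanson–Wright inequality and sub-Gaussian concentration. Electron Commun Probab 18(82):1–9

Sechidis K, Azzimonti L, Pocock A, Corani G, Weatherall J, Brown G (2019) Efficient feature selection using shrinkage estimators. Mach Learn 108:1261–1286

Seyfried J, Sen S, Tomamichel M (2025) Testing (conditional) mutual information. In: Proceedings of COLT 2025. arXiv:2506.03894

Steck H (2006) Ranking by dependence—a fair criteria. In: Proceedings of UAI 2006. arXiv:1206.6871

Stone M (1974) Cross-validation and multinomial prediction. Biometrika 61:509–515

Vinh NX, Epps J, Bailey J (2010) Information theoretic measures for clusterings comparison: variants, properties, normalization and correction for chance. J Mach Learn Res 11:2837–2854
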